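# On Finite Sample Domination in Cramér–von Mises Risk for Two Continuous Symmetric Distributions under a Peakedness Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $G$ be continuous distribution functions, symmetric about zero, with $F$ more peaked than $G$. Given independent samples of sizes $n$ and $m$, Rojo and Batún-Cutz (2009) enforce the order by pooling, which keeps the estimator of $F$ consistent whatever $m$ may be. We ask whether the second sample can do any harm at all. At a fixed point some harm is unavoidable, since the symmetrized empirical distribution is admissible there. In Cramér–von Mises risk there is none: for all $n$, $m$ and all such pairs, the estimators that symmetrize first and then pool have risks at most $1/(24n)$ and $1/(24m)$, the risks of the symmetrized empirical distributions. The statement fails if the pooling correction is multiplied by any constant larger than one, or if the loss is given any nonconstant monotone weight. When $F=G$ and the sample sizes grow proportionally, both pooling before symmetrizing and maximum likelihood are worse than ignoring the order.

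*AMS subject classifications:* Primary 62G05, 62G30; secondary 62C15, 60E15.

*Keywords and phrases:* Peakedness, Stochastic order, Domination, Cramér–von Mises loss, Binomial distribution.

**Contents.** 1. Introduction. 2. The Estimators and Their Finite Sample Properties. 3. Asymptotics. 4. Example with Sib-pair Designs. 5. Conclusions.

## 1. Introduction

Birnbaum (1948) proposed comparing distributions through the mass they give to intervals around their centers. For a distribution function $H$ and $x\ge0$, write $H^+(x)=H(x)-H((-x)^-)$. Then $F$ is *more peaked* about zero than $G$, denoted $F>_pG$, if $F^+\ge G^+$. The order arises in linkage studies, where siblings who share more alleles at a relevant locus should have smaller phenotypic differences.

When $F$ and $G$ are symmetric, an estimator has two constraints to meet. Schuster (1975) treated symmetry alone, and Rojo and Batún-Cutz (2007) combined it with the order. Their estimators of $F$ are inconsistent when the sample from $G$ stays small. Rojo and Batún-Cutz (2009) removed this defect by comparing each sample with the pooled sample, as Rojo (2004) had done for stochastic order. They obtained two estimators, according to which constraint is imposed first. One of them is also the estimator of El Barmi and Mukerjee (2009). Mean squared errors were compared by simulation, with no clear winner.

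Consistency for every $m$ says that the second sample does no harm in the limit. The question considered here is whether it does any harm for given $n$ and $m$. The proper benchmark is the *symmetrized* empirical distribution, since a comparison with the raw empirical distribution credits the order constraint with the gain due to symmetry.

For normal means, Lee (1981) showed that isotonic regression lowers the mean squared error of every component, and Kelly (1989) showed that it lowers every absolute error stochastically. Hamura and Kubokawa (2022) proved domination for the smaller of two means under log-concave or log-convex densities. For distribution functions, El Barmi and Mukerjee (2005) carried Kelly's theorem over to the limit laws of the pooled estimators. We know of no finite sample counterpart for either stochastic or peakedness order. Ordered binomial parameters, which are what one estimates at each point, have a delicate decision theory of their own; see Sackrowitz and Strawderman (1974).

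In fact the pointwise counterpart is false for every order-respecting pair of estimators (Proposition 1). Our main result, Theorem 2.1, is that the counterpart in Cramér–von Mises risk is true, for two continuous distributions and all sample sizes. The proof uses a fact that pointwise arguments ignore, namely that $G^+$ cannot decrease. Any loss suffered near the center is then repaid farther out.

Section 2 proves the domination theorem and shows that it is sharp. Section 3 shows that the other estimator of Rojo and Batún-Cutz (2009) and the nonparametric maximum likelihood estimator (NPMLE) do not have this property. Section 4 allows a second sample drawn from several populations.

## 2. The Estimators and Their Finite Sample Properties

Let $\mathcal P$ be the set of pairs $(F,G)$ of continuous distribution functions, symmetric about zero, with $F>_pG$. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples from $F$ and $G$, with empirical distribution functions $F_n$ and $G_m$. Put
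$$N=n+m,\qquad \rho=m/n,\qquad C=(nF_n+mG_m)/N .$$

### 2.1. Definition of the Estimators and Their Risks

All estimators are defined for $x\ge0$ and extended by symmetry. The symmetrized empirical distributions are $\widehat F_n=\frac12(1+F_n^+)$ and $\widehat G_m=\frac12(1+G_m^+)$. Symmetrizing first and pooling second gives
$$\widehat F^2_{n,m}=\tfrac12\big(1+\max\{F_n^+,C^+\}\big),\qquad \widehat G^2_{n,m}=\tfrac12\big(1+\min\{G_m^+,C^+\}\big).$$
The opposite order of operations gives
$$\widehat F^1_{n,m}(x)=\tfrac12\big[1+\max\{F_n(x),C(x)\}-\min\{F_n((-x)^-),C((-x)^-)\}\big].$$

A *weight* is a nonnegative integrable function $W$ on $(0,1)$. The risk of an estimator $\widetilde F$ of $F$ is
$$R_W(\widetilde F)=E\int\big(\widetilde F(x)-F(x)\big)^2\,W\big(F^+(|x|)\big)\,dF(x).$$
For an estimator of $G$, replace $F$ by $G$ throughout. The Cramér–von Mises risk $R$ is the case $W\equiv1$. One has $R(\widehat F_n)=1/(24n)$ and $R(\widehat G_m)=1/(24m)$.

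For $0<p<1$ let $x_p$ be the $p$-quantile of $F^+$, and let $q(p)=G^+(x_p)$. Then
$$q\text{ is nondecreasing and }q(p)\le p. \tag{2.1}$$
The counts $K=nF_n^+(x_p)$ and $L=mG_m^+(x_p)$ are independent, with laws $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(m,q(p))$. Set
$$D=(L-\rho K)_+,\qquad b(p)=ED,\qquad v=v(p)=p(1-p).$$
Then $\widehat F^2_{n,m}(x_p)=\widehat F_n(x_p)+D/(2N)$, so the bias at $x_p$ is $b(p)/(2N)$. Under $dF$, the variable $F^+(|x|)$ is uniform. Expanding the square therefore gives
$$R_W(\widehat F^2_{n,m})-R_W(\widehat F_n)=\frac1{4N^2}\int_0^1 r(p)W(p)\,dp, \tag{2.2}$$
where
$$r(p)=E\big[D^2+2(1+\rho)D(K-np)\big]=E\big[D\{L-mp+(2+\rho)(K-np)\}\big]. \tag{2.3}$$

The problem for $G$ has the same form. Let $y_p$ be the $(1-p)$-quantile of $G^+$, and let $K'$ and $L'$ count the $Y$'s and the $X$'s outside $[-y_p,y_p]$. Then $K'\sim\mathrm{Bin}(m,p)$ and $L'\sim\mathrm{Bin}(n,1-F^+(y_p))$. The function $p\mapsto1-F^+(y_p)$ satisfies (2.1), and
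$$1-\widehat G^2_{n,m}(y_p)=\tfrac12\max\{K'/m,\ (K'+L')/N\}.$$
Thus (2.2) applies to $G$, with $n$ and $m$ exchanged and with weight $W(1-p)$. We call this the *reflection*.

### 2.2. Pointwise Domination Is Impossible

The next proof is a stepwise argument of a standard kind for binomial problems; compare Johnson (1971).

**Proposition 1.** *Fix $n$, $m$ and $x>0$. Suppose that an estimator $\delta$ based on both samples satisfies*
$$E(\delta-F(x))^2\le E(\widehat F_n(x)-F(x))^2\quad\text{for all }(F,G)\in\mathcal P .$$
*Then $\delta=\widehat F_n(x)$ almost surely under every pair in $\mathcal P$. The same holds for $G(x)$ and $\widehat G_m(x)$.*

*Proof.* Given a pair, choose a continuous symmetric law $H$ that dominates both its members and has $0<H^+(x)<1$. Let $H_p$ be the mixture, with weights $p$ and $1-p$, of $H$ conditioned on $[-x,x]$ and $H$ conditioned on its complement. For $0<q\le p<1$ the pair $(H_p,H_q)$ is in $\mathcal P$. In this submodel the counts $(K,L)$ in $[-x,x]$ are sufficient. Put
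$$\delta^*=E(2\delta-1\mid K,L),\qquad \Delta_l(p)=E(\delta^*(K,l)-p)^2-v/n .$$
By the Rao–Blackwell inequality,
$$\sum_{l=0}^m\binom ml q^l(1-q)^{m-l}\Delta_l(p)\le0\qquad(0<q\le p<1).$$
Suppose that $\Delta_j\equiv0$ for all $j<l$. Dividing by $q^l$ and letting $q\downarrow0$ gives $\Delta_l\le0$. Since $K/n$ is admissible and the loss is strictly convex, $\delta^*(K,l)=K/n$, and so $\Delta_l\equiv0$. By induction, $\delta^*=K/n$.

The Rao–Blackwell inequality is then an equality, which forces $2\delta-1=K/n$ almost surely. The laws $H_p$ are equivalent to $H$, so this also holds under the given pair. For $G$, count the observations outside $[-x,x]$. ∎

The event $\widehat F_n(x)<\widehat G_m(x)$ can have positive probability. Hence any order-respecting pair of estimators increases one of the two mean squared errors at $x$ for some $(F,G)\in\mathcal P$.

### 2.3. Two Binomial Lemmas

Let $E_0$ denote expectation when $K\sim\mathrm{Bin}(n,p)$ and $L\sim\mathrm{Bin}(m,p)$ are independent. Define
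$$g(p)=E_0D,\qquad s(p)=\frac{v(p)g'(p)}{g(p)}=\frac{E_0[D(K+L-Np)]}{g(p)},\qquad \phi(p)=\int_0^ps(u)\,du .$$
The polynomial $g$ is positive on $(0,1)$. Since $E_0(L-\rho K)=0$, we have $g=\frac12E_0|L-\rho K|$, and so $g(1-p)=g(p)$ and $s(1-p)=-s(p)$.

Retaining each success independently with probability $t$ and applying Jensen's inequality gives $g(tp)\ge tg(p)$ for $0\le t\le1$. Hence $pg'\le g$ and, by symmetry,
$$-p\le s(p)\le1-p .$$
In particular $\phi$ is Lipschitz, and $\phi(1-p)=\phi(p)$.

**Lemma 1.** *Let $K\sim\mathrm{Bin}(n,p)$ and $L\sim\mathrm{Bin}(m,q)$ be independent, with $q\le p$ and $0<p<1$. For every $\kappa\ge1$,*
$$E\big[D\{L-mp+\kappa(K-np)\}\big]\le\{s(p)-(\kappa-1)p\}\,ED .$$

*Proof.* For $1\le l\le m$ put
$$\omega(l)=E(l-\rho K)_+>0,\qquad \mu(l)=E[K(l-\rho K)_+]/\omega(l).$$
For $l<l'$ and $k<k'$,
$$(l-\rho k)_+(l'-\rho k')_+\ge(l-\rho k')_+(l'-\rho k)_+ .$$
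This likelihood ratio ordering shows that $\mu$ is nondecreasing. So is $h(l)=l-mp+\kappa(\mu(l)-np)$.

The left side of the lemma equals $\sum_{l\ge1}P(L=l)\,\omega(l)h(l)$. The ratio $P(L=l)/P_0(L=l)$ is nonincreasing in $l$. Apply Chebyshev's association inequality under the probability proportional to $P_0(L=l)\omega(l)$. It bounds the left side by
$$ED\cdot\frac{E_0[D\{L-mp+\kappa(K-np)\}]}{g(p)}=ED\cdot\Big\{s(p)+(\kappa-1)\frac{E_0[D(K-np)]}{g(p)}\Big\}.$$

Now keep $L\sim\mathrm{Bin}(m,p)$ and let $K\sim\mathrm{Bin}(n,u)$. As a function of $u$, the expectation of $(L-\rho K)_+$ is the Bernstein polynomial of a convex function, and is therefore convex. It vanishes at $u=1$, because $L\le m=\rho n$. Its derivative at $u=p$ is thus at most $-g(p)/(1-p)$. This derivative equals $E_0[D(K-np)]/v$, so $E_0[D(K-np)]\le-p\,g(p)$. ∎

The function $s$ can oscillate sharply because $L$ is lattice valued. The next lemma controls its integral uniformly in the sample sizes. We use the following inequality of Berend and Kontorovich (2013): if $m\ge2$ and $1/m\le p\le1-1/m$, then
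$$E_0|L-mp|\ge\sqrt{mp(1-p)/2}. \tag{2.4}$$

**Lemma 2.** *For all $n,m\ge1$ and $0<p<1$,*
$$-\frac\rho4\le\frac{\phi(p)}{v(p)}\le1+\frac\rho2 .$$

*Proof.* If $m=1$, then $D=L(1-K/n)$, so $g=v$ and $\phi=v$. Let $m\ge2$. By symmetry we may take $p\le1/2$.

Put $z=z(p)=mp(1-p)$, which increases on $[0,1/2]$. Integration by parts gives
$$\frac{\phi(p)}{v(p)}=\log g(p)-\Lambda(p),\qquad \Lambda(p)=\frac1{z(p)}\int_0^p\log g(u)\,dz(u). \tag{2.5}$$
The corresponding average of $\log z(u)$ is $\log z(p)-1$.

The inequality $D\le L(1-K/n)$ and the Cauchy–Schwarz inequality give
$$g\le z,\qquad g\le\tfrac12\sqrt{(1+\rho)z}. \tag{2.6}$$
By Jensen's inequality, $g\ge E_0(L-mp)_+=E_0(mp-L)_+$. With (2.4), this gives
$$g\ge z(1-p)^{m-1}\quad(p\le1/m),\qquad g\ge\sqrt{z/8}\quad(1/m\le p\le1/2). \tag{2.7}$$

*The lower bound.* If $p\le1/m$, then $g(p)\ge z/e$ by (2.7) and $\Lambda\le\log z-1$ by (2.6). So $\phi\ge0$. If $p\ge1/m$, the second bounds in (2.6) and (2.7) give
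$$\phi/v\ge\tfrac12\{1-\log(2(1+\rho))\}.$$
This is at least $-\rho/4$, because $\log(2(1+\rho))\le\log4+(\rho-1)/2<1+\rho/2$.

*The upper bound.* By (2.5), we must show that
$$g(p)\le\exp\{\Lambda(p)+1+\rho/2\}. \tag{2.8}$$
For $p\le1/m$ put $\lambda=mp$ and $a=(1-p)^{(m-1)/2}$. On $[0,p]$ we have $\log(1-u)\ge(u/p)\log(1-p)$. The normalized measure $dz(u)$ has a decreasing density there, so its mean is at most $p/2$. Hence (2.7) yields
$$\exp\{\Lambda(p)+1\}\ge az\qquad(p\le1/m). \tag{2.9}$$

**(a)** Suppose that $mp\le1/2$, so that $p\le1/4$. Since $(t-1)_+\le t^2/4$,
$$g=E_0(\rho K-L)_+\le\lambda P_0(L=0)+P_0(L\ge1)\,\frac{E_0(\rho K)^2}4\le za^2+\frac\lambda4(\lambda^2+\rho z).$$
Therefore $g/z\le a^2+\lambda/6+\rho/8$. Now $a^2\ge1-(m-1)p\ge1/2$, so $1/2\le a\le e^{-\lambda/4}$. It follows that
$$a(1-a)\ge e^{-\lambda/4}(1-e^{-\lambda/4})\ge\frac\lambda4e^{-\lambda/2}\ge\frac{3\lambda}{16}\ge\frac\lambda6 .$$
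Thus $g/z\le a+\rho/8\le ae^{\rho/2}$, and (2.9) gives (2.8).

In the two remaining cases we prove
$$\Lambda(p)+1\ge\log\big(\tfrac12\sqrt z\big). \tag{2.10}$$
This implies (2.8), by (2.6) and $\sqrt{1+\rho}\le e^{\rho/2}$.

**(b)** Suppose that $1/2\le mp\le1$. Then
$$za^2=\lambda(1-\lambda/m)^m\ge\lambda(1-\lambda/2)^2\ge1/4 .$$
The last inequality holds at $\lambda=1/2$ and $\lambda=1$, and in between by log-concavity. So $az\ge\frac12\sqrt z$, and (2.9) gives (2.10).

**(c)** Suppose that $1/m\le p\le1/2$. Inequality (2.10) can be written as
$$\int_0^p\log g\,dz\ge z\big\{\log(\tfrac12\sqrt z)-1\big\}.$$
It holds at $p=1/m$ by (b). The derivative of the right side with respect to $z$ is $\log\sqrt{z/(4e)}$. By (2.7), that of the left side is at least $\log\sqrt{z/8}$, which is larger. So the inequality persists up to $p=1/2$. ∎

### 2.4. Domination in Integrated Risk

**Theorem 2.1.** *Let $n,m\ge1$ and $(F,G)\in\mathcal P$.*

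*(i) If the weight $W$ is nondecreasing, then*
$$R_W(\widehat F^2_{n,m})\le R_W(\widehat F_n)-\frac m{8nN}\int W(F^+(|x|))\,\big(1-F^+(|x|)\big)\,\big|Bias(\widehat F^2_{n,m}(x))\big|\,dF(x).$$

*(ii) If the weight $W$ is nonincreasing, then*
$$R_W(\widehat G^2_{n,m})\le R_W(\widehat G_m)-\frac n{8mN}\int W(G^+(|x|))\,G^+(|x|)\,\big|Bias(\widehat G^2_{n,m}(x))\big|\,dG(x).$$

*(iii) In particular,*
$$R(\widehat F^2_{n,m})\le\frac1{24n}\qquad\text{and}\qquad R(\widehat G^2_{n,m})\le\frac1{24m}.$$
*Both inequalities are strict unless $P(|Y_1|<|X_1|)=0$. In that case the estimators equal $\widehat F_n$ and $\widehat G_m$ almost surely.*

*Proof.* (i) The idea is to bound $r$ by a derivative in which the law of $L$ is held fixed, and then to use the monotonicity of $q$. Put $\psi=\phi+\rho v/4$. By Lemma 2,
$$0\le\psi\le(1+3\rho/4)\,v,\qquad\text{and}\qquad\psi'=s+\frac\rho4(1-2p). \tag{2.11}$$
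For $1\le j\le m$ let
$$\beta_j(p)=E\big[(j-\rho K)_+-(j-1-\rho K)_+\big],\qquad \pi_j(p)=P(L\ge j).$$
Each $\beta_j$ is a polynomial, nonnegative on $[0,1]$. Each $\pi_j$ is nondecreasing, by (2.1). Moreover,
$$b=\sum_j\beta_j\pi_j,\qquad E[D(K-np)]=v\sum_j\beta_j'\pi_j .$$

Take $\kappa=2+\rho-\psi/v$, which is at least $1+\rho/4$ by (2.11). Then (2.3) and Lemma 1 give
$$r-\psi\sum_j\beta_j'\pi_j=E\big[D\{L-mp+\kappa(K-np)\}\big]\le\Big(s-\frac{\rho p}4\Big)b=\Big(\psi'-\frac\rho4(1-p)\Big)b .$$
That is,
$$r\le\sum_{j=1}^m(\psi\beta_j)'\,\pi_j-\frac\rho4(1-p)\,b. \tag{2.12}$$

The function $f_j=\psi\beta_j$ is Lipschitz and nonnegative, and $f_j(1)=0$. The function $W\pi_j$ is nonnegative, nondecreasing and integrable. For $t>0$ the set $\{W\pi_j>t\}$ is therefore an interval with endpoints $p_t$ and $1$, where $p_t=1$ if the set is empty. By Fubini's theorem,
$$\int_0^1f_j'\,W\pi_j\,dp=-\int_0^\infty f_j(p_t)\,dt\le0 .$$
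Multiplying (2.12) by $W$ and integrating, we obtain
$$\int_0^1rW\,dp\le-\frac\rho4\int_0^1(1-p)\,b\,W\,dp .$$
Now use (2.2) and $b(p)=2N\,Bias(\widehat F^2_{n,m}(x_p))$.

(ii) This follows from (i) by the reflection.

(iii) We have $b(p)>0$ exactly when $q(p)>0$, and $\int_0^1q(p)\,dp=P(|Y_1|<|X_1|)$. In the reflected problem, $\int_0^1(1-F^+(y_p))\,dp$ is the same probability. If it is zero, then $F_n^+\ge G_m^+$ almost surely, and no correction is made. ∎

The bias, which Rojo and Batún-Cutz (2009) treat as the cost of the constraint, thus also bounds its benefit from below.

Symmetry entered the proof only through the reduction to (2.1) and (2.2). Applying the same argument to the observations, in place of their absolute values, gives the result for the stochastic order estimators of Rojo (2004).

**Corollary 1.** *Let $F\ge G$ be continuous distribution functions, not necessarily symmetric. For all $n,m\ge1$,*
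$$E\int(\max\{F_n,C\}-F)^2\,dF\le\frac1{6n},\qquad E\int(\min\{G_m,C\}-G)^2\,dG\le\frac1{6m}.$$
*The right sides are the risks of $F_n$ and $G_m$.*

### 2.5. Sharpness

**Theorem 2.2.** *(i) Let $W$ be a monotone weight. The inequalities $R_W(\widehat F^2_{n,m})\le R_W(\widehat F_n)$ and $R_W(\widehat G^2_{n,m})\le R_W(\widehat G_m)$ both hold for all $n$, $m$ and all pairs in $\mathcal P$ if and only if $W$ is constant.*

*(ii) Let $\gamma$ be a real constant. The estimator $\widehat F_n+\gamma(\widehat F^2_{n,m}-\widehat F_n)$ has risk $R\le1/(24n)$ for all $n$, $m$ and all pairs in $\mathcal P$ if and only if $0\le\gamma\le1$.*

*Proof.* Sufficiency follows from Theorem 2.1 and convexity of the loss.

For necessity take $m=1$ and let $F$ be uniform on $[-1,1]$. Let $G$ spread mass $\varepsilon$ uniformly on $[-\varepsilon,\varepsilon]$, and the rest uniformly on $1\le|x|\le2$. Then $q(p)=\min(p,\varepsilon)$ and $D=L(1-K/n)$. With $\gamma D$ in place of $D$, the first expression in (2.3) equals $q(p)\,t_\gamma(p)$, where
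$$t_\gamma(p)=\gamma^2\{(1-p)^2+v/n\}-2\gamma(1+1/n)\,v .$$
By dominated convergence, domination fails for small $\varepsilon$ whenever $\int_0^1t_\gamma W\,dp>0$.

(i) As $n\to\infty$, $t_1$ converges uniformly to $(1-p)(1-3p)$. This function has integral zero and changes sign once, from positive to negative, at $p=1/3$. If $W$ is nonincreasing and not constant, then
$$\int_0^1(1-p)(1-3p)\,W(p)\,dp=\int_0^1(1-p)(1-3p)\{W(p)-W(1/3)\}\,dp>0 .$$
So the inequality for $F$ fails for large $n$.

If $W$ is nondecreasing and not constant, use the reflection with $n=1$ and $m$ large. Take $G$ uniform on $1\le|x|\le2$. Let $F$ spread mass $\varepsilon$ uniformly on $2-\varepsilon\le|x|\le2$, and the rest uniformly on $[-1,1]$. Then $1-F^+(y_p)=\min(p,\varepsilon)$, and the inequality for $G$ fails.

(ii) We have
$$\int_0^1t_\gamma\,dp=\frac{\gamma\{(2n+1)\gamma-(2n+2)\}}{6n}.$$
This is positive if $\gamma<0$ or $\gamma>(2n+2)/(2n+1)$, and the last ratio tends to $1$. ∎

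The estimator $\max\{\widehat F_n,\widehat G_m\}$ of Rojo and Batún-Cutz (2007) corresponds to $\gamma=N/m$. The calculation shows that, when $m=1$, it fails to dominate $\widehat F_n$ for every $n$.

## 3. Asymptotics

This section compares $\widehat F^2_{n,m}$ with two competitors when $F=G$, the case in which the second sample should be most useful.

### 3.1. The Order of the Two Operations

**Theorem 3.1.** *Let $F=G$ be continuous and symmetric about zero.*

*(i) For all $n,m\ge1$, $\;24n\,R(\widehat F^2_{n,m})=1-\dfrac m{2N}$.*

*(ii) If $n\to\infty$ and $m/N\to w\in(0,1)$, then*
$$24n\,R(\widehat F^1_{n,m})\to1+\Big(\frac{20}{3\pi}-2\Big)w\approx1+0.122\,w .$$

*Proof.* (i) Let $T_+$ and $T_-$ be the larger and the smaller of $K/n$ and $(K+L)/N$. Then
$$E_0(T_+-p)^2+E_0(T_--p)^2=v/n+v/N .$$
Exchanging successes and failures shows that the two terms on the left have the same integral over $p$. Hence $R(\widehat F^2_{n,m})=\frac1{48}(1/n+1/N)$.

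(ii) Fix $x>0$ and put $a=1-F(x)$. The quantity $1-\widehat F^1_{n,m}(x)$ is an average over the two tails. Each term is the smaller of the first-sample and pooled proportions in that tail. By the multinomial central limit theorem,
$$\sqrt n\,\big(F(x)-\widehat F^1_{n,m}(x)\big)\ \xrightarrow{\mathcal D}\ \sqrt{1-w}\,\frac{\xi_1+\xi_2}2-\sqrt w\,\frac{\eta_1^-+\eta_2^-}2 .$$
Here $\eta^-=\max(-\eta,0)$, and $(\xi_1,\xi_2)$ and $(\eta_1,\eta_2)$ are independent centered normal vectors with variances $a(1-a)$ and covariance $-a^2$.

Fourth moments of the left side are bounded uniformly in $n$, $m$ and $x$. So second moments converge, and the limit may be integrated. The second moment of the limit is
$$(1-w)\frac{a(1-2a)}2+w\,\frac{a(1-a)}4+\frac w2E(\eta_1^-\eta_2^-),$$
and the usual formula for a bivariate normal quadrant gives
$$E(\eta_1^-\eta_2^-)=\frac1{2\pi}\Big\{a\sqrt{1-2a}-a^2\arccos\frac a{1-a}\Big\}.$$

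We integrate with respect to $2\,da$ on $(0,1/2)$. The first two terms contribute $(1-w)/24$ and $w/24$. For the third, $\int_0^{1/2}a\sqrt{1-2a}\,da=1/15$. Integration by parts and the substitution $t=\sqrt{1-2a}$ give
$$\int_0^{1/2}a^2\arccos\frac a{1-a}\,da=\frac1{12}\int_0^1\frac{(1-t^2)^3}{1+t^2}\,dt=\frac\pi6-\frac{22}{45}.$$
So the third term contributes $w\{5/(18\pi)-1/12\}$. ∎

### 3.2. The Nonparametric Maximum Likelihood Estimator

For symmetric distributions, maximizing the likelihood under $F>_pG$ is the stochastic order problem of Brunk *et al.* (1966) for the absolute values. We recall a solution.

Let $\zeta_1<\dots<\zeta_N$ be the pooled absolute values. Let $e_j=1$ if $\zeta_j$ comes from the first sample, and $e_j=0$ otherwise. Put $S_j=e_1+\dots+e_j$ and $S_0=0$. Let $\underline S$ be the greatest convex minorant of $S$, with slopes $\theta_j=\underline S_j-\underline S_{j-1}$. The estimators of $F^+$ and $G^+$ give $\zeta_j$ the masses
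$$f_j=\frac1N\cdot\frac{e_j}{\theta_j},\qquad g_j=\frac1N\cdot\frac{1-e_j}{1-\theta_j},\qquad\text{with }0/0=1 .$$
Summing over the linear pieces of $\underline S$ gives
$$\sum_{i\le j}f_i=\frac jN+\frac{S_j-\underline S_j}{N\theta_j}\ \ge\ \frac jN\ \ge\ \sum_{i\le j}g_i, \tag{3.1}$$
where the second fraction is read as zero if $\theta_j=0$. So the pair satisfies the order.

To check optimality, extend $\theta$ to a nondecreasing function with values in $[0,1]$. By $\log t\le t-1$, the log-likelihood ratio of any ordered competitor $(\widetilde F,\widetilde G)$ to this pair is at most $N\int\theta\,d(\widetilde F^+-\widetilde G^+)\le0$.

Let $F^{ML}$ be the symmetric distribution function determined by the $f_j$. The limit theory of the NPMLE is due to Praestgaard and Huang (1996). We derive the case we need and evaluate its second moment.

**Theorem 3.2.** *Let $F=G$ be continuous and symmetric about zero. If $n\to\infty$ and $m/N\to w\in(0,1)$, then*
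$$\liminf\,24n\,R(F^{ML})\ge1+\frac w2 .$$

*Proof.* We may assume that the absolute values are uniform on $(0,1)$. The processes $\sqrt n(C^+(p)-p)$ and $\sqrt n(F_n^+(p)-C^+(p))$ converge jointly to $\sqrt{1-w}\,B_1$ and $\sqrt w\,B_2$, where $B_1$ and $B_2$ are independent Brownian bridges. Also
$$S_j-jn/N=n(F_n^+-C^+)(\zeta_j),$$
and $\max_j|\zeta_j-j/N|\to0$ in probability.

Fix $p\in(0,1)$ and put $J=NC^+(p)$. Since $\max_j|S_j-jn/N|=O_P(\sqrt N)$, convexity of $\underline S$ gives $\theta_J-n/N\to0$ in probability. Taking the convex minorant is continuous in the supremum norm and commutes with adding a linear function. So (3.1) gives
$$2\sqrt n\,\big(F^{ML}(p)-F(p)\big)\ \xrightarrow{\mathcal D}\ \sqrt{1-w}\,B_1(p)+\sqrt w\,(B_2-\underline B_2)(p),$$
where $\underline B_2$ is the greatest convex minorant of $B_2$.

Let $V$ be a standard Brownian motion on $[0,\infty)$, with concave majorant $\overline V$. Ouaki and Pitman (2022, Proposition 1.2), building on Groeneboom (1983), show that the slope of $\overline V$ at time $1$, the intercept of its tangent there, and the gap $\overline V(1)-V(1)$ have joint density
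$$4y\,(a+b+y)\,\varphi(a+b+y),\qquad a,b,y>0,$$
where $\varphi$ is the standard normal density. Hence
$$E(\overline V(1)-V(1))^2=\frac15\int_0^\infty t^6\varphi(t)\,dt=\frac32 .$$
The representation $-B_2(p)=(1-p)V(p/(1-p))$ maps majorizing lines to majorizing lines. By Brownian scaling, $E(B_2-\underline B_2)^2(p)=\frac32p(1-p)$.

The limit above therefore has second moment $(1+w/2)\,p(1-p)$. Fatou's lemma, applied to the expectation and then to the integral over $p$, completes the proof. ∎

For large equal samples with $F=G$, the risk relative to ignoring the order is thus $0.75$ for $\widehat F^2_{n,m}$, about $1.06$ for $\widehat F^1_{n,m}$, and asymptotically at least $1.25$ for the NPMLE.

## 4. Example with Sib-pair Designs

In the linkage example of Rojo and Batún-Cutz (2009), sib-pairs share two, one or no alleles identical by descent. The first group is more peaked than each of the others. To estimate its distribution one may merge the other two groups into a single second sample, which is then not identically distributed. The guarantee still holds.

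**Corollary 2.** *Let $X_1,\dots,X_n$ be a random sample from $F$, and let $Y_j\sim G_j$ for $1\le j\le m$, all observations being independent. Suppose that $(F,G_j)\in\mathcal P$ for every $j$. Then $R(\widehat F^2_{n,m})\le1/(24n)$.*

*Proof.* Now $L$ is a sum of independent Bernoulli variables with means $q_j(p)=G_j^+(x_p)$, each of which satisfies (2.1). The proofs of Lemma 1 and Theorem 2.1 use only two properties of the law of $L$.

The first is that $P(L\ge j)$ is nondecreasing in $p$, which is clear. The second is that $P(L=l)/P_0(L=l)$ is nonincreasing in $l$. This ratio is proportional to the average, over subsets $A\subset\{1,\dots,m\}$ of size $l$, of
$$\prod_{j\in A}\frac{q_j(1-p)}{p(1-q_j)} .$$
Every factor is at most one, and deleting a random element from a uniform subset of size $l+1$ leaves a uniform subset of size $l$. So the average is nonincreasing in $l$. ∎

By the reflection, the group sharing no alleles can likewise be pooled with the other two without increasing its risk.

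## 5. Conclusions

For two continuous distributions, symmetric about zero and ordered by peakedness, the order can be imposed at no cost in Cramér–von Mises risk to either distribution, whatever the sample sizes. The estimators $\widehat F^2_{n,m}$ and $\widehat G^2_{n,m}$ achieve this. No order-respecting pair of estimators achieves it pointwise. The guarantee is lost if the correction is inflated by a fixed factor, if the loss is given a nonconstant monotone weight, if the order is imposed before symmetry, or if the NPMLE is used.

We have not proved the corresponding statement for the isotonic regression of three or more ordered samples. In particular, the middle group of the sib-pair design is not covered when both of its neighbors are used.

## References

[1] Berend, D. and Kontorovich, A. (2013). A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, **83**, 1254–1259.

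[2] Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.*, **19**, 76–81.

[3] Brunk, H. D., Franck, W. E., Hanson, D. L. and Hogg, R. V. (1966). Maximum likelihood estimation of the distributions of two stochastically ordered random variables. *J. Amer. Statist. Assoc.*, **61**, 1067–1080.

[4] El Barmi, H. and Mukerjee, H. (2005). Inferences under a stochastic ordering constraint: the $k$-sample case. *J. Amer. Statist. Assoc.*, **100**, 252–261.

[5] El Barmi, H. and Mukerjee, H. (2009). Peakedness and peakedness ordering in symmetric distributions. *J. Multivariate Anal.*, **100**, 594–603.

[6] Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.*, **11**, 1016–1027.

[7] Hamura, Y. and Kubokawa, T. (2022). Robustness of a truncated estimator for the smaller of two ordered means. *Statist. Papers*, doi:10.1007/s00362-022-01371-3.

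[8] Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.*, **42**, 1579–1587.

[9] Kelly, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.*, **17**, 937–940.

[10] Lee, C.-I. C. (1981). The quadratic loss of isotonic regression under normality. *Ann. Statist.*, **9**, 686–688.

[11] Ouaki, M. and Pitman, J. (2022). Markovian structure in the concave majorant of Brownian motion. arXiv:2105.11042.

[12] Praestgaard, J. T. and Huang, J. (1996). Asymptotic theory for nonparametric estimation of survival curves under order restrictions. *Ann. Statist.*, **24**, 1679–1716.

[13] Rojo, J. (2004). On the estimation of survival functions under a stochastic order constraint. *IMS Lecture Notes Monogr. Ser.*, **44**, 37–61.

[14] Rojo, J. and Batún-Cutz, J. (2007). Estimation of symmetric distributions subject to peakedness order. In *Advances in Statistical Modeling and Inference*, Series in Biostatistics, **3**, 649–670.

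[15] Rojo, J. and Batún-Cutz, J. (2009). On the estimation of symmetric distributions under peakedness order constraints. *IMS Lecture Notes Monogr. Ser.*, **57**, doi:10.1214/09-LNMS5710.

[16] Sackrowitz, H. and Strawderman, W. (1974). On the admissibility of the M.L.E. for ordered binomial parameters. *Ann. Statist.*, **2**, 822–828.

[17] Schuster, E. (1975). Estimating the distribution function of a symmetric distribution. *Biometrika*, **62**, 631–635.
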